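# Dimension-Free Guarantees for Two-Stage Optimization over 1-Wasserstein and 2-Wasserstein Balls When the Right-Hand Side Has a Gaussian Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the out-of-sample cost of two-stage distributionally robust optimization with right-hand side uncertainty, unrestricted support and the Euclidean norm. Suppose that the recourse is $L$-Lipschitz and that first-stage decisions move the right-hand side within a ball of radius $R$. Suppose also that the true distribution has an independent Gaussian component of variance $\sigma^2$ in every direction that decisions can move. Then sample average approximation, and hence the 1-Wasserstein model, has expected regret $O(LR\min\{1,(1+R/\sigma)/\sqrt N\})$ from $N$ samples. The bound involves neither the number of decisions nor the number of uncertain parameters, and it allows integer first-stage variables. When the dimensions are unrestricted, no method improves on it by more than a constant factor. If the remaining component satisfies a weak transport inequality, as Gaussian and bounded vectors do, then a 2-Wasserstein ball with a dimension-free radius of order $\sqrt{\log\log N/N}$ bounds the true cost of all decisions with high probability. No differentiability is needed. Both upper bounds follow from an extension of Talagrand's inequality to samples translated by a common, data-dependent vector.

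**Keywords** Two-stage optimization · Wasserstein distance · sample average approximation · transport inequalities

## 1 Introduction

Two-stage distributionally robust optimization (TSDRO) protects a here-and-now decision against errors in an empirical distribution. The protection required depends on how far the decision can overfit the samples, which is usually measured by the number of decision variables. With right-hand side uncertainty, however, a decision affects the second stage only by translating all samples by one vector. This paper shows that such a translation can overfit very little, in any dimension, if the data have a Gaussian component.

### 1.1 Problem statement

Let $\zeta^1,\dots,\zeta^N$ be independent copies of $\tilde\xi\in\mathbb R^k$. Let $\mathcal P^r_{N,\epsilon}$ be the set of distributions on $\mathbb R^k$ within $r$-Wasserstein distance $\epsilon$ of their empirical distribution. Following Byeon [5], we consider

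$$\min_{x\in\mathcal X}\ \hat O^r_{N,\epsilon}(x):=c^\top x+\sup_{\mathbb P\in\mathcal P^r_{N,\epsilon}}\mathbb E_{\mathbb P}[Z(x,\tilde\xi)],\tag{1}$$

where

$$Z(x,\xi):=\inf_{y\in\mathcal K_y}\{q^\top y: Wy\ge Tx+\xi\}.\tag{2}$$

Here $\mathcal K_y$ is a proper cone, and $\mathcal X\subseteq\mathbb R^{n_x}$ may include integrality constraints. At $\epsilon=0$, the objective is the sample average approximation (SAA), written $\hat O_N$.

The true cost is $O(x):=c^\top x+\mathbb E Z(x,\tilde\xi)$, and $O^*$ is its minimum over $\mathcal X$. For a measurable optimal solution $\tilde x^r_N(\epsilon)$ of (1), let $\tilde O^r_N(\epsilon):=O(\tilde x^r_N(\epsilon))$. The *regret* is $\tilde O^r_N(\epsilon)-O^*$.

### 1.2 Motivating example

Consider $k$ small binary adjustments, with $\mathcal X=\{0,1\}^k$ and $T=(2R/\sqrt k)I$. Let the recourse be any $L$-Lipschitz function of the form (2), and let $\tilde\xi$ be Gaussian with covariance $\sigma^2I$.

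A union bound over the $2^k$ decisions gives regret of order $L\sigma\sqrt{k/N}$. This is no better than the trivial order $LR$ once $k\ge NR^2/\sigma^2$. The guarantees for stochastic gradient methods do not apply, because $\mathcal X$ is not convex. Theorem 2 shows that SAA nevertheless has expected regret of order at most $LR\sqrt{\log(2+R/\sigma)/N}$, for every $k$.

### 1.3 Related literature

For unrestricted support, the 1-Wasserstein model returns an SAA solution at every radius [5, 16]. Byeon [5] gives evidence in favor of 2-Wasserstein balls and points out that the guarantees of Gao [8] for $r=2$ require a differentiability that (2) lacks.

Existing general radii also depend on dimension. The radius in [16] scales as $N^{-1/\max\{k,2\}}$. The covering bounds in [8] give $\sqrt{n_x/N}$ up to logarithms, with dimension-free refinements for special classes such as linear and kernel predictors. Le and Malick [11] treat nonsmooth losses on compact supports, with a transport budget governed by an entropy integral of the loss class.

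The classical sample size for SAA is likewise linear in $n_x$ [22]. For general convex Lipschitz problems, empirical minimizers can overfit with fewer samples [6, 7]. Stochastic approximation, regularization and strong convexity remove this dependence, but they require a convex feasible set [13, 17, 21].

Our proofs use several earlier ideas. Overfitting is bounded by mutual information in [19, 24], across multiple scales in [2], and after a fictitious Gaussian perturbation in [18]. The coupling in Lemma 2 adapts the Föllmer-drift proof of Talagrand's inequality [12]. Its time-weighted form for a Gaussian target appears in [15].

### 1.4 Contributions

Theorem 1 is a transport inequality for Gaussian samples under a common, bounded, data-dependent translation. For right-hand sides with a Gaussian component, it yields a dimension-free regret bound for unregularized SAA and for TSDRO, with no convexity of $\mathcal X$ (Theorem 2). Under an additional weak transport inequality, it yields a dimension-free radius at which the 2-Wasserstein objective bounds the true cost with high probability and no residual term (Theorem 3). Theorem 4 shows that the regret bound of SAA is minimax optimal over the class of distributions with a Gaussian component.

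### 1.5 Notation

The norm $\|\cdot\|$ is Euclidean, $\|Y\|_{L^2}:=(\mathbb E\|Y\|^2)^{1/2}$, and $[n]:=\{1,\dots,n\}$. We write $\gamma_s$ for $\mathcal N(0,sI)$ in the relevant dimension. The 2-Wasserstein distance $\mathcal W_2$ is applied to random vectors through their laws. Relative entropy is $D(\cdot\|\cdot)$ and mutual information is $I(\cdot\,;\cdot)$. Identifying laws with densities, we set $\mathcal I(\mu|\nu):=\int\|\nabla\log(\mu/\nu)\|^2d\mu$. The symbols $C,C_0,C_1,c_0$ denote positive universal constants.

For a function $f$ and $\lambda>0$, define

$$f^\lambda(z):=\sup_w\{f(w)-\lambda\|w-z\|^2\},\qquad f_\lambda(z):=\inf_w\{f(w)+\lambda\|w-z\|^2\}.$$

Both operations preserve convexity and Lipschitz constants.

## 2 Preliminaries and assumptions

**Assumption 1.**

(i) $Z(x,\xi)=h(Tx+\xi)$, where $h(z)=\max_{\pi\in\Pi}\pi^\top z$ and $\Pi$ is nonempty and compact. Set $L:=\max_{\pi\in\Pi}\|\pi\|$.

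(ii) $\mathcal X$ is nonempty and compact, and $T\mathcal X$ lies in a ball of radius $R$.

Part (i) follows from complete recourse and strict dual feasibility, with $\Pi$ the dual feasible region of (2). It makes $h$ convex and $L$-Lipschitz. For $\epsilon>0$, duality gives [5, Propositions 1 and 2]

$$\hat O^2_{N,\epsilon}(x)=c^\top x+\inf_{\lambda>0}\Big\{\lambda\epsilon^2+\frac1N\sum_i h^\lambda(Tx+\zeta^i)\Big\},\tag{3}$$

$$\hat O_N\le\hat O^2_{N,\epsilon}\le\hat O^1_{N,\epsilon}=\hat O_N+L\epsilon.\tag{4}$$

**Assumption 2.** $\tilde\xi=\eta+\sigma g$, where $\sigma>0$ and $\mathbb E\|\eta\|<\infty$. The vector $g$ is independent of $\eta$ and is standard Gaussian on a subspace $V$ containing the columns of $T$, for instance $V=\mathbb R^k$.

The decomposition need not be known or observed. The next assumption is used only where stated.

**Assumption 3.** There is $\tau\ge0$ with the following property. For every law $\mathbb Q$ with finite mean and $D(\mathbb Q\|\mathrm{law}(\eta))<\infty$, one can couple $\eta$ with $\bar\eta\sim\mathbb Q$ so that

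$$\mathbb E\big\|\eta-\mathbb E[\bar\eta\mid\eta]\big\|^2\le2\tau^2D(\mathbb Q\|\mathrm{law}(\eta)).$$

This is a weak transport inequality in the sense of [9]. It holds if $\eta$ is Gaussian with covariance at most $\tau^2I$ [23]. It also holds if the support of $\eta$ has diameter at most $\tau$, or if $\eta$ has independent coordinates in intervals of length $\tau$ [14, 20]. In particular, a nondegenerate Gaussian $\tilde\xi$ with covariance $\Sigma$ satisfies Assumptions 2 and 3 with $\sigma^2=\lambda_{\min}(\Sigma)$ and $\tau^2=\lambda_{\max}(\Sigma)-\sigma^2$.

We use the following standard facts, along with the chain rule and data processing for entropy.

- **(F1)** Entropy relative to a product measure is at least the sum of the marginal relative entropies [4].
- **(F2)** Call $\varphi$ *$v$-subgaussian* under $\mathbb P$ if $\log\mathbb E_{\mathbb P}e^{t(\varphi-\mathbb E_{\mathbb P}\varphi)}\le vt^2/2$ for all $t$. Then $|\mathbb E_{\mathbb Q}\varphi-\mathbb E_{\mathbb P}\varphi|^2\le2vD(\mathbb Q\|\mathbb P)$. A variable confined to an interval of length $2R$ is $R^2$-subgaussian. An $L$-Lipschitz function of a standard Gaussian vector is $L^2$-subgaussian [4].
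- **(F3)** (Tweedie) If $G\sim\gamma_s$ is independent of $Y$ and $U=Y+G$ has density $\rho$, then $\mathbb E[G\mid U]=-s\nabla\log\rho(U)$.
- **(F4)** (de Bruijn, see [3]) If $\mu$ has a finite second moment, then for $a>0$, $\frac{d}{da}D(\mu*\gamma_a\|\gamma_{1+a})=-\frac12\mathcal I(\mu*\gamma_a|\gamma_{1+a})$.
- **(F5)** (I-MMSE [10]) Let $X$ be square integrable and $X_b=X+B_b$, where $B$ is an independent Brownian motion. Then $I(X;X_b)=\frac12\int_0^{1/b}\|X-\mathbb E[X|X_{1/u}]\|_{L^2}^2\,du\le\mathbb E\|X\|^2/(2b)$.
- **(F6)** Let $(U_\theta)_{\theta\in[0,1]}$ be a random $C^1$ curve, with $U_0$ and $\sup_\theta\|\dot U_\theta\|$ square integrable. Then $\mathcal W_2(U_0,U_1)\le\int_0^1\|\mathbb E[\dot U_\theta|U_\theta]\|_{L^2}\,d\theta$. This is [1, Theorem 8.3.1], since the laws solve the continuity equation with that velocity.

## 3 Right-hand sides with a Gaussian component

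We first compare a translated training sample with an equally translated fresh sample. The comparison involves no recourse function. Its proof is in Appendix A.

**Theorem 1.** *Let $g^1,\dots,g^N$ and $X$ be jointly distributed random vectors in $\mathbb R^k$, with $\|X\|\le R$ and*

$$H:=D(\mathrm{law}(g^1,\dots,g^N)\|\gamma_1)<\infty.$$

*Let $g'\sim\gamma_1$ be independent of them. Then, for every $\sigma>0$,*

$$\sum_{i\in[N]}\mathcal W_2^2(X+\sigma g^i,\ X+\sigma g')\le C_0\big(R^2\log(2+R/\sigma)+\sigma^2H\big).\tag{5}$$

**Remark 1.** For $X=0$, this is Talagrand's inequality [23] up to the constant. For independent standard Gaussian $g^i$, the triangle inequality bounds each term by $4R^2$. Theorem 1 says that the whole sum is of nearly that order, however $X$ depends on the samples. At each noise scale, mutual information gives a contribution of order $R^2$, and there are infinitely many scales. The main step, Lemma 1, replaces these contributions by a telescoping sum.

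### 3.1 $r=1$

Set $\tau=\infty$ when Assumption 3 is not imposed, and define

$$\Delta_N:=R\min\left\{1,\ \frac1{\sqrt N}\Big(\sqrt{\log(2+R/\sigma)}+\frac{\min\{\tau,R\}}{\sigma}\Big)\right\}.$$

The next theorem is proved in Appendix B.

**Theorem 2.** *Under Assumptions 1 and 2, together with Assumption 3 if $\tau<\infty$,*

$$\mathbb E\sup_{x\in\mathcal X}\big(O(x)-\hat O_N(x)\big)\le CL\Delta_N.\tag{6}$$

*Consequently, for every $\epsilon\ge0$,*

$$\mathbb E\tilde O^1_N(\epsilon)-O^*\le CL\Delta_N,\qquad \mathbb E\tilde O^2_N(\epsilon)-O^*\le CL\Delta_N+L\epsilon.$$

The first regret bound includes SAA. In all cases $\Delta_N\le CR\min\{1,(1+R/\sigma)/\sqrt N\}$, which asks nothing of $\eta$ beyond a finite mean.

### 3.2 $r=2$

Because (5) controls the quadratic transport cost, it also gives a guarantee for the smaller 2-Wasserstein ball. The proof is in Appendix C.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Suppose that*

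$$\epsilon^2\ge\frac CN\left(R^2\log\Big(2+\frac R\sigma\Big)+\frac{\tau^2R^2}{\sigma^2}+(\sigma^2+\tau^2)\log\frac{\log(8N)}\delta\right).\tag{7}$$

*Then, with probability at least $1-\delta$,*

$$O(x)\le\hat O^2_{N,\epsilon}(x)\le\hat O^1_{N,\epsilon}(x)\qquad\text{for all }x\in\mathcal X.$$

*On this event, the optimal value of (1) bounds the out-of-sample cost of its solution, for both $r=1$ and $r=2$.*

**Remark 2.** The radius (7) does not involve $n_x$, $k$ or the recourse data. At this radius both models are valid, but they charge different premiums over SAA. The premium for $r=1$ is always $L\epsilon$. The premium for $r=2$ is never larger and can be of smaller order. For example, let $h(z)=L\max\{z,0\}$ and suppose that $Tx+\zeta^i\le-d<0$ for all $i$. Taking $\lambda=L/(4d)$ in (3) bounds the premium by $L\epsilon^2/(4d)$.

### 3.3 Examples: matching lower bounds

A multi-item newsvendor problem and a selection problem give the following lower bounds. They are constructed in Appendix D.

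**Theorem 4.** *Fix $L,R,\sigma>0$ and $N\ge1$. Each statement below holds for some instance with binary first stage and linear recourse that satisfies Assumption 1.*

*(i) Every decision rule based on $N$ samples has expected regret at least $c_0LR/\sqrt N$ under some Gaussian distribution with covariance $\sigma^2I$.*

*(ii) Every such rule has expected regret at least $c_0LR\min\{1,(1+R/\sigma)/\sqrt N\}$ under some distribution satisfying Assumption 2.*

Thus, over all instances of all dimensions satisfying Assumptions 1 and 2, the minimax regret is

$$\Theta\left(LR\min\Big\{1,\frac{1+R/\sigma}{\sqrt N}\Big\}\right),$$

and SAA attains it. Letting $\sigma\to0$ in (ii) shows that Assumption 1 alone permits no dimension-free rate for any method.

**Remark 3.** The order $R/\sqrt N$ of the radius is also necessary for small $\delta$ and large $R/\sigma$. In the instance for (i), regret never exceeds $LR/\sqrt N$, and $\mathbb E|\hat O_N(x)-O(x)|\le L\sigma/\sqrt N$ for fixed $x$. Suppose that, for a fixed $\epsilon$ and either order, the optimal value of (1) bounds the out-of-sample cost with probability $1-\delta$ under each distribution used in that instance. By (4), the expected regret is then at most $L\epsilon+L(\sigma+\delta R)/\sqrt N$. Hence $\epsilon\ge((c_0-\delta)R-\sigma)/\sqrt N$.

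## 4 Discussion on the scope of the bounds

The bounds depend on the size of a model only through $L$, $R$, $\sigma$ and $\tau$, and these may themselves vary with dimension in an application. If $T\mathcal X$ is large but is covered by $M$ balls of radius $R$, a union bound gives Theorem 3 with $\delta/M$ in place of $\delta$ in (7). The balls need not shrink as $N$ grows.

The Gaussian component must be present in every direction that $T$ can move. This excludes models in which first-stage decisions enter deterministic second-stage rows.

For Gaussian data with bounded condition number, the regret bounds in Theorems 2 and 4 match when $R=O(\sigma)$ and otherwise differ by a factor $\sqrt{\log(2+R/\sigma)}$. We do not know whether that factor, or the iterated logarithm in (7), is necessary. The universal constants have not been optimized.

## Appendix A. Proof of Theorem 1

By scaling, take $\sigma=1$. Let $B,B^1,\dots,B^N$ be standard Brownian motions in $\mathbb R^k$, independent of each other and of everything else. Put

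$$X_b:=X+B_b,\qquad S^i_a:=g^i+B^i_a,\qquad S_a:=(S^i_a)_{i\in[N]}.$$

For $a,b>0$, define

$$\beta^i(a,b):=\mathbb E[g^i-B^i_a/a\mid S_a,X_b],\qquad J(a,b):=\sum_i\|\beta^i(a,b)\|_{L^2}^2,$$

$$m(a,b):=\|X-\mathbb E[X\mid S_a,X_b]\|^2_{L^2},\qquad G(a,b):=\mathbb E\,D(\mathrm{law}(S_a\mid X_b)\|\gamma_{1+a}).$$

An argument equal to $\infty$ means that the corresponding conditioning is omitted.

In $\beta^i$ and $m$ we may condition on the entire paths after times $a$ and $b$, since later increments are independent. For $a\le a'$, the Brownian bridge formula gives $\mathbb E[B^i_a/a\mid(B^i_\alpha)_{\alpha\ge a'}]=B^i_{a'}/a'$. By the tower property, $\beta^i(a',b')$ is therefore a conditional expectation of $\beta^i(a,b)$ whenever $a\le a'$ and $b\le b'$. Thus $J$ is nonincreasing in each argument. Similarly, $m$ is nondecreasing in each argument, and $0\le m\le R^2$.

**Lemma 1.** *For all $a>0$ and all integers $n\ge1$,*

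$$G(a,a)\le H+\frac{R^2}{2a},\tag{8}$$

$$\int_0^1\alpha J(\alpha,\alpha)\,d\alpha\le14(H+R^2),\qquad\int_{2^{-n}}^1\sqrt{J(\alpha,\alpha)}\,d\alpha\le8\sqrt H+3R\sqrt n.\tag{9}$$

*Proof.* We have $G(a,b)=G(a,\infty)+I(S_a;X_b)$ and $0\le G(a,\infty)\le H$. Since $S_a$ and $X_b$ are independent given $X$,

$$I(S_a;X_b)=I(X;X_b)-I(X;X_b\mid S_a).$$

Applying (F5) to both terms gives

$$G(a,b)=G(a,\infty)+\frac12\int_0^{1/b}\big[m(\infty,1/u)-m(a,1/u)\big]\,du.\tag{10}$$

This proves (8).

By (F3), the gradient of the log-density of $\mathrm{law}(S_a\mid X_b)$ relative to $\gamma_{1+a}$ has $i$th block

$$\mathbb E\Big[-\frac{B_a^i}a+\frac{S_a^i}{1+a}\ \Big|\ S_a,X_b\Big]=\frac{\beta^i(a,b)}{1+a}.$$

Let $a_j=2^{-j}$ for $j\ge1$. Apply (F4) conditionally on $X_{a_j}$ and use the monotonicity of $J$:

$$G(a_{j+1},a_j)-G(a_j,a_j)=\frac12\int_{a_{j+1}}^{a_j}\frac{J(\alpha,a_j)}{(1+\alpha)^2}\,d\alpha\ge\frac{a_j}9J(a_j,a_j).$$

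By (10), with $u=\theta/a_j$, the left side is at most

$$H+\frac1{2a_j}\int_0^1\big[m(a_j,a_j/\theta)-m(a_{j+1},a_j/\theta)\big]\,d\theta\ \le\ H+\frac{d_j}{2a_j},$$

where

$$d_j:=\int_0^1\big[m(a_j,a_j/\theta)-m(a_{j+1},a_{j+1}/\theta)\big]\,d\theta\ge0.$$

The bound by $d_j$ uses the monotonicity of $m$ in its second argument. The $d_j$ telescope, so

$$a_j^2J(a_j,a_j)\le9a_jH+\tfrac92d_j,\qquad\sum_{j\ge1}d_j\le R^2.$$

On $[a_j,2a_j]$ we have $J(\alpha,\alpha)\le J(a_j,a_j)$. The first integral in (9) is therefore at most $\frac32\sum_j(9a_jH+\frac92d_j)$. The second is at most $\sum_{j\le n}(3\sqrt{a_jH}+\sqrt{9d_j/2})$. Summing the geometric series and applying Cauchy–Schwarz gives (9). ∎

From now on, let $s_0:=1/(1+R^2)$ and $\nu:=\mathrm{law}(X+g')$. For any law $\mu$, write $\mu_s:=\mu*\gamma_s$.

**Lemma 2.** *Let $\mu$ have a finite second moment, and put $\Lambda:=\int_0^{s_0}s\,\mathcal I(\mu_s|\nu_s)\,ds$. Then*

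$$\mathcal W_2(\mu,\nu)\le e\,\mathcal W_2(\mu_{s_0},\nu_{s_0})+e\sqrt{3\Lambda}.$$

*Proof.* Direct differentiation gives

$$\nabla^2\log\nu_s(u)=\frac{\mathrm{Cov}(X\mid X+\sqrt{1+s}\,g'=u)}{(1+s)^2}-\frac I{1+s}.$$

Its operator norm is at most $K:=1+R^2=1/s_0$.

Let $Y_s=Y_0+B'_s$, where $Y_0\sim\mu$ and $B'$ is an independent Brownian motion. Set $U_t:=Y_{s_0-t}$, with natural filtration $\mathcal F_t$. For $s=s_0-t>0$, (F3) gives

$$\psi_t:=\nabla\log\mu_s(U_t)=-\mathbb E[B'_s/s\mid\mathcal F_t],\qquad\|\psi_t\|_{L^2}\le\sqrt{k/s}.$$

By the bridge formula, $\psi$ is a martingale and $\mathbb E[U_{t'}-U_t\mid\mathcal F_t]=(t'-t)\psi_t$ for $t'\ge t$. Hence $M_t:=U_t-U_0-\int_0^t\psi_\alpha\,d\alpha$ is a continuous martingale with quadratic variation $tI$. It is a Brownian motion by Lévy's theorem.

Using independent randomness, couple $V_0\sim\nu_{s_0}$ optimally with $U_0$, and solve

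$$dV_t=\nabla\log\nu_{s_0-t}(V_t)\,dt+dM_t.$$

The preceding paragraph, applied to $\nu$, produces a solution of this equation with terminal law $\nu$. The drift is Lipschitz, so uniqueness in law gives $V_{s_0}\sim\nu$.

Put $v_t:=\psi_t-\nabla\log\nu_{s_0-t}(U_t)$ and $A_t:=\int_0^tv_\alpha\,d\alpha$. Subtracting the equations for $U$ and $V$ yields

$$\|U_t-V_t\|_{L^2}\le\mathcal W_2(\mu_{s_0},\nu_{s_0})+\|A_t\|_{L^2}+K\int_0^t\|U_\alpha-V_\alpha\|_{L^2}\,d\alpha.$$

Since $Ks_0=1$, Grönwall's inequality reduces the lemma to the bound $\|A_t\|^2_{L^2}\le3\Lambda$.

The function $\ell=\log\nu_s$ satisfies $\partial_s\nabla\ell=\frac12\Delta\nabla\ell+\nabla^2\ell\,\nabla\ell$. Itô's formula then gives

$$d\big[\nabla\log\nu_{s_0-t}(U_t)\big]=\nabla^2\log\nu_{s_0-t}(U_t)\,(v_t\,dt+dM_t).$$

Thus $v$ is a martingale plus a drift of norm at most $K\|v_t\|$. For $t\le t'<s_0$, it follows that

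$$\mathbb E[v_t^\top v_{t'}]\le\|v_t\|_{L^2}^2+K\|v_t\|_{L^2}\int_t^{t'}\|v_\alpha\|_{L^2}\,d\alpha.$$

Write $\omega(s):=\|v_{s_0-s}\|_{L^2}=\mathcal I(\mu_s|\nu_s)^{1/2}$. Integrating over both times gives

$$\|A_t\|^2_{L^2}\le2\Lambda+2K\int_0^{s_0}\omega(s)\int_0^s\alpha\,\omega(\alpha)\,d\alpha\,ds.$$

By Cauchy–Schwarz, $\int_0^s\alpha\,\omega(\alpha)\,d\alpha\le s\sqrt{\Lambda/2}$. Using this twice bounds the last term by $Ks_0\Lambda=\Lambda$. ∎

We apply Lemma 2 to $\mu^i:=\mathrm{law}(X+g^i)$, which has a finite second moment because $H<\infty$. It remains to bound the two terms.

**Step 1: the smoothed distances.** Fix $i$. The curve

$$U_\theta:=X+\theta g^i+\sqrt{1+s_0-\theta^2}\,g',\qquad\theta\in[0,1],$$

joins $\nu_{s_0}$ to $\mu^i_{s_0}$. If $\rho_\theta$ is its density, (F3) gives

$$\mathbb E[\dot U_\theta\mid U_\theta]=\mathbb E[g^i\mid U_\theta]+\theta\nabla\log\rho_\theta(U_\theta).$$

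Let $a=a(\theta):=(1+s_0-\theta^2)/(1+\theta^2)$ and $U':=X_a+\theta S^i_a$. Then $(g^i,U')$ has the same law as $(g^i,U_\theta)$. Moreover, $\mathbb E[B^i_a/a\mid U']=-\theta\nabla\log\rho_\theta(U')$ by (F3). The velocity above therefore has the law of $\mathbb E[\beta^i(a,a)\mid U']$, and its $L^2$ norm is at most $\|\beta^i(a,a)\|_{L^2}$.

Now use (F6), Minkowski's inequality, the bound $a(\theta)\ge(1+s_0-\theta)/2$, and (9). With $n=\lceil\log_2(2/s_0)\rceil\le C\log(2+R)$,

$$\Big(\sum_i\mathcal W_2^2(\mu^i_{s_0},\nu_{s_0})\Big)^{1/2}\le2\int_{s_0/2}^1\sqrt{J(\alpha,\alpha)}\,d\alpha\le16\sqrt H+6R\sqrt n.\tag{11}$$

**Step 2: the Fisher informations.** Fix $i$ and $s=2a\in(0,s_0]$. Let $U:=X_a+S^i_a$, which has law $\mu^i_s$. Substituting $g^i=U-X_a-B^i_a$ in $\beta^i$ and using (F3) gives

$$(1+a)\nabla\log\mu^i_s(U)=\mathbb E[\beta^i(a,a)\mid U]-U+\mathbb E[X_a\mid U].$$

Let $\mathbb E_0$ refer to the model in which $X$ keeps its law and the $g^i$ are independent standard Gaussians, independent of $X$. In that model $U\sim\nu_s$. Also $\beta^i=0$ there, because $g^i-B^i_a/a$ and $S^i_a$ are uncorrelated jointly Gaussian vectors. Subtracting the identities for the two models gives

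$$(1+a)\nabla\log\frac{\mu_s^i}{\nu_s}(u)=\mathbb E[\beta^i(a,a)\mid U=u]+e_i(u),\tag{12}$$

where $e_i(u):=\mathbb E[X_a\mid U=u]-\mathbb E_0[X_a\mid U=u]$.

In the reference model, given $X$ and $U=u$, the vector $X_a$ is Gaussian with mean $((1+a)X+au)/(1+2a)$ and covariance at most $aI$. Given only $U=u$, every unit linear functional of $X_a$ is thus $(R^2+a)$-subgaussian. By (F2) and the chain rule,

$$\mathbb E\|e_i(U)\|^2\le2(R^2+a)\,D\big(\mathrm{law}(X_a,S^i_a)\,\big\|\,\mathrm{law}(X_a)\otimes\gamma_{1+a}\big).$$

By (F1), these entropies sum to at most $G(a,a)$. Combining (8), (12) and $R^2+a\le1/s_0$ gives

$$\sum_i\mathcal I(\mu^i_s|\nu_s)\le2J(s/2,s/2)+\frac4{s_0}\Big(H+\frac{R^2}s\Big).$$

Then (9) yields

$$\sum_i\int_0^{s_0}s\,\mathcal I(\mu^i_s|\nu_s)\,ds\le116(H+R^2).\tag{13}$$

Lemma 2, (11) and (13) prove (5). ∎

## Appendix B. Proof of Theorem 2

Projecting the center of the ball onto $V$, we may assume that $T\mathcal X\subseteq\mathcal B:=\{z\in V:\|z-z_0\|\le R\}$ with $z_0\in V$. Write $\zeta^i=\eta^i+\sigma g^i$ and $\boldsymbol\eta=(\eta^1,\dots,\eta^N)$. Let $(\eta',g')$ be an independent copy of $(\eta,g)$.

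Let $\hat x$ be any measurable data-dependent decision. Put $X=T\hat x-z_0$ and $Y=z_0+X+\sigma g'$. Then $\mathbb E[O(\hat x)-\hat O_N(\hat x)]$ equals

$$\frac1N\sum_i\mathbb E\big[h(Y+\eta^i)-h(z_0+X+\zeta^i)\big]+\frac1N\sum_i\mathbb E\big[h(Y+\eta')-h(Y+\eta^i)\big].\tag{14}$$

For the first average, apply Theorem 1 in $V$, conditionally on $\boldsymbol\eta$ and with $H=0$. By the Lipschitz property and Cauchy–Schwarz, this average is at most $LR\sqrt{C_0\log(2+R/\sigma)/N}$.

For the second average, let $I_i:=I(Y;\eta^i)$. By (F1), data processing and (F5),

$$\sum_iI_i\le I(Y;\boldsymbol\eta)\le I(Y;X)\le\frac{R^2}{2\sigma^2}.$$

Fix $w\in\mathbb R^k$. Given $X$, the variable $h(Y+w)$ is $L^2\sigma^2$-subgaussian, and its conditional mean lies in an interval of length $2LR$. It is therefore $L^2(R^2+\sigma^2)$-subgaussian. Applying (F2) to the law of $Y$ given $\eta^i=w$, and averaging over $w$, bounds the $i$th term by $L\sqrt{2(R^2+\sigma^2)I_i}$.

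Under Assumption 3 we may instead take $\mathbb Q=\mathrm{law}(\eta^i\mid Y=y)$. For the resulting coupling, convexity gives

$$h(y+\eta)\le\mathbb E[h(y+\bar\eta)\mid\eta]+L\big\|\eta-\mathbb E[\bar\eta\mid\eta]\big\|.$$

This bounds the $i$th term by $L\tau\sqrt{2I_i}$. The second average in (14) is thus at most $LR\min\{\tau,R+\sigma\}/(\sigma\sqrt N)$.

Comparing $T\hat x$ with the fixed point $z_0$ also bounds (14) by $2LR$. Choosing $\hat x$ from a countable dense subset of $\mathcal X$ to nearly maximize $O-\hat O_N$ proves (6).

Finally, let $x^*$ minimize $O$. By (4),

$$\hat O_N(\tilde x^1_N(\epsilon))\le\hat O_N(x^*),\qquad\hat O_N(\tilde x^2_N(\epsilon))\le\hat O_N(x^*)+L\epsilon.$$

Since $\mathbb E\hat O_N(x^*)=O^*$, both regret bounds follow from (6). ∎

## Appendix C. Proof of Theorem 3

We keep the notation of Appendix B. The inequality $\|u-v\|^2\le2\|u-w\|^2+2\|w-v\|^2$ implies

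$$f^{2\lambda}(w)\le f^\lambda(v)+2\lambda\|w-v\|^2,\qquad\text{that is,}\quad(f^{2\lambda})^{2\lambda}\le f^\lambda.\tag{15}$$

We first treat a fixed multiplier.

**Lemma 3.** *Let $f$ be convex and Lipschitz, $\lambda>0$ and $\delta'\in(0,1)$. With $C_1:=2C_0+4$, set*

$$\epsilon_0^2:=\frac{C_1}N\Big(R^2\log(2+R/\sigma)+\frac{\tau^2R^2}{\sigma^2}+(\sigma^2+\tau^2)\log\frac1{\delta'}\Big).$$

*Then, with probability at least $1-\delta'$,*

$$\mathbb Ef(z+\tilde\xi)\le\frac1N\sum_if^\lambda(z+\zeta^i)+\lambda\epsilon_0^2\qquad\text{for all }z\in\mathcal B.\tag{16}$$

*Proof.* Suppose that the failure event $E$ has probability greater than $\delta'$. On $E$, select a violating point $z_0+X$ measurably from a countable dense subset of $\mathcal B$. For the rest of the proof, condition on $E$.

The law of $(\eta^i,g^i)_{i\in[N]}$ now has entropy $H=\log(1/\mathbb P(E))\le\log(1/\delta')$ relative to its original law. By the chain rule, $H$ is the relative entropy of $\boldsymbol\eta$ plus the mean relative entropy of $(g^i)_i$ given $\boldsymbol\eta$.

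Let $Y=z_0+X+\sigma g'$. Theorem 1, applied given $\boldsymbol\eta$, and (15) give

$$\sum_i\mathbb Ef^{2\lambda}(Y+\eta^i)\le\sum_i\mathbb Ef^\lambda(z_0+X+\zeta^i)+2\lambda C_0\big(R^2\log(2+R/\sigma)+\sigma^2H\big).$$

Next apply Assumption 3 with $\mathbb Q=\mathrm{law}(\eta^i\mid Y=y)$. By the definition and convexity of $f^{2\lambda}$,

$$f(y+\eta)\le\mathbb E[f^{2\lambda}(y+\bar\eta)\mid\eta]+2\lambda\big\|\eta-\mathbb E[\bar\eta\mid\eta]\big\|^2.$$

By (F1) and (F5),

$$\sum_i\mathbb E\,D(\mathrm{law}(\eta^i\mid Y)\|\mathrm{law}(\eta))\le H+I(\boldsymbol\eta;Y)\le H+\frac{R^2}{2\sigma^2}.$$

Therefore

$$N\,\mathbb Ef(Y+\eta')\le\sum_i\mathbb Ef^{2\lambda}(Y+\eta^i)+4\lambda\tau^2\Big(H+\frac{R^2}{2\sigma^2}\Big).$$

Together, these bounds show that (16) holds on average at $z=z_0+X$. This contradicts its strict failure throughout $E$. ∎

The multiplier in (3) depends on the data. We show that $O(\log N)$ deterministic multipliers suffice. Assume $L>0$, since the theorem is trivial otherwise, and take $\delta'=\delta/(6\log(8N))$. Define

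$$\Gamma(z,\lambda):=\mathbb E\big[(h^\lambda-h)(z+\tilde\xi)\big].$$

This is nonincreasing in $\lambda$ and at most $L^2/(4\lambda)$. It tends to infinity as $\lambda\downarrow0$, because $h^\lambda(u)\ge\pi^\top u+\|\pi\|^2/(4\lambda)$ for every $\pi\in\Pi$. Hence there is a smallest integer power of two, denoted $\lambda(z)$, with $\Gamma(z,\lambda(z))\le\lambda(z)\epsilon_0^2$.

**Step 1: $\lambda(z)$ takes few values.** By convexity,

$$h(u')\ge2h(u)-h(2u-u')\ge2h(u)-h^\lambda(u)-\lambda\|u-u'\|^2.$$

Together with (15), this gives

$$(h^{2\lambda}-h)(u')\le2(h^\lambda-h)(u)+3\lambda\|u-u'\|^2.$$

Let $z,z'\in\mathcal B$ and $\lambda=\lambda(z)$. Since $R^2\le N\epsilon_0^2$,

$$\Gamma(z',2\lambda)\le\lambda(2\epsilon_0^2+12R^2)\le14N\lambda\epsilon_0^2.$$

Thus $\lambda(z')\le28N\lambda(z)$. So $\lambda(\cdot)$ takes at most $1+\log_2(28N)\le3\log(8N)$ values on $\mathcal B$.

**Step 2: all multipliers are covered.** For each of these values $\lambda$, apply Lemma 3 to the function $h_\lambda$ with multiplier $\lambda$, and to the function $h^{\lambda/2}$ with multiplier $\lambda/2$. All the conclusions hold together with probability at least $1-\delta$. On that event, fix $z\in\mathcal B$ and let $\lambda=\lambda(z)$.

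For $\pi\in\partial h(u)$, the subgradient inequality gives

$$(h-h_\lambda)(u)\le\frac{\|\pi\|^2}{4\lambda}\le(h^\lambda-h)(u).$$

Also $(h_\lambda)^\lambda\le h$. The first application of Lemma 3 therefore yields

$$\mathbb Eh(z+\tilde\xi)\le\mathbb Eh_\lambda(z+\tilde\xi)+\Gamma(z,\lambda)\le\frac1N\sum_ih(z+\zeta^i)+2\lambda\epsilon_0^2.\tag{17}$$

By minimality of $\lambda(z)$, we have $\Gamma(z,\lambda/2)>\lambda\epsilon_0^2/2$. The second application and (15) then yield

$$\mathbb Eh(z+\tilde\xi)=\mathbb Eh^{\lambda/2}(z+\tilde\xi)-\Gamma(z,\lambda/2)\le\frac1N\sum_ih^{\lambda/4}(z+\zeta^i).\tag{18}$$

For a large enough $C$, condition (7) implies $\epsilon^2\ge8\epsilon_0^2$. Use (17) when $\lambda'\ge\lambda/4$ and (18) when $\lambda'<\lambda/4$. In both cases,

$$\mathbb Eh(z+\tilde\xi)\le\lambda'\epsilon^2+\frac1N\sum_ih^{\lambda'}(z+\zeta^i).$$

Take $z=Tx$ and the infimum over $\lambda'>0$. The theorem follows from (3) and (4). ∎

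## Appendix D. Proof of Theorem 4

Both parts use Assouad's method of averaging over a hypercube of distributions. In both, $h$ is the support function of a full-dimensional polytope in $\mathbb R^k_+$. It therefore has the form (2), by linear programming duality. Write $t_+=\max\{t,0\}$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**(i)** Choose $k\ge R^2/\sigma^2$ and let $\rho=R/\sqrt k\le\sigma$. Set

$$\mathcal X=\{0,1\}^k,\qquad T=2\rho I,\qquad c=-\frac{L\rho}{\sqrt k}\mathbf 1,\qquad h(z)=\frac L{\sqrt k}\sum_j(z_j)_+.$$

For $v\in\{\pm1\}^k$, let $\tilde\xi\sim\mathcal N(-\rho\mathbf 1+\sigma v/\sqrt N,\ \sigma^2I)$. Changing $x_j$ from $0$ to $1$ changes the true cost by

$$\frac L{\sqrt k}\int_{-\rho}^{\rho}\Big[\Phi\Big(\frac t\sigma+\frac{v_j}{\sqrt N}\Big)-\Phi\Big(\frac t\sigma\Big)\Big]\,dt.$$

This has the sign of $v_j$. Its absolute value lies between $2\phi(2)LR/(k\sqrt N)$ and $LR/(k\sqrt N)$.

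When $v$ is uniform, every estimator of $v_j$ errs with probability at least $\Phi(-1)$. Summing over $j$, the average regret of any rule is at least $2\phi(2)\Phi(-1)LR/\sqrt N$.

**(ii)** If $R<40\sigma$, part (i) suffices after decreasing $c_0$. Otherwise let

$$d:=\min\{N,\lfloor(R/(40\sigma))^2\rfloor\}\ge1.$$

The first stage selects one unit vector $e_w\in\mathbb R^{2^d}$, indexed by $w\in\{0,1\}^d$, and $c=0$. Let $k=2^d+2d$, with the last $2d$ coordinates indexed by $(j,b)\in[d]\times\{0,1\}$. Set $Tx=(Rx,0)$ and

$$h(z,y)=\frac L{\sqrt2}\max_{w,j}\big[(z_w)_++(y_{j,w_j})_+\big].$$

For $v\in\{0,1\}^d$, let $\eta=(0,\frac R2e_{j,b})$. Here $j$ is uniform on $[d]$, and $\mathbb P(b=v_j\mid j)=\frac12-\kappa$ with $\kappa=\frac18\sqrt{d/N}$. Let $g$ be standard Gaussian on $\mathbb R^k$.

Without the Gaussian term, decision $w$ costs $\frac L{\sqrt2}\big(R+\frac R2\mathbf 1\{w_j=b\}\big)$ at outcome $(j,b)$. Since

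$$\mathbb E\|g\|_\infty\le\sqrt{2\log(2k)}\le\tfrac52\sqrt d,$$

the Gaussian term changes this cost in expectation by at most $\frac L{\sqrt2}\cdot5\sigma\sqrt d\le\frac L{\sqrt2}\cdot\frac R8$.

Both $h$ and the law of $g$ are invariant under the coordinate permutations induced by symmetries of the cube $\{0,1\}^d$. The expected cost given $(j,b)$ therefore depends only on whether $w_j=b$. It is larger when $w_j=b$, by at least $LR/(4\sqrt2)$. Consequently $e_v$ is optimal, and

$$O(e_w)-O^*\ge\frac{LR}{4\sqrt2}\cdot\frac{2\kappa}d\,\big|\{j:w_j\ne v_j\}\big|.$$

If $v$ and $v'$ differ in one coordinate, data processing bounds the relative entropy between their $N$-sample laws by

$$\frac Nd\cdot2\kappa\log\frac{1+2\kappa}{1-2\kappa}\le\frac{16N\kappa^2}d=\frac14.$$

By Pinsker's inequality, for uniform $v$ every rule has $w_j\ne v_j$ with probability at least $1/4$. Its average regret is thus at least

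$$\frac{LR\kappa}{8\sqrt2}=\frac{LR}{64\sqrt2}\sqrt{\frac dN}\ge c_0LR\min\Big\{1,\frac{1+R/\sigma}{\sqrt N}\Big\}.\qquad∎$$
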